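\documentclass[aps,prl,amsmath,twocolumn,nobibnotes]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{A Short Proof of Petz Monotonicity in Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Murk, Tan, M\"uller, and \v{S}afr\'anek proved that, for a finite
measurement on a finite-dimensional system, the Petz update of a state with
finite log-likelihood raises the likelihood unless the state is a fixed
point. We prove this theorem, including its equality condition and for
states of any rank, from two scalar inequalities and a completed square.
Their convergence theorem then follows by compactness. In the same setting,
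standard entropy inequalities show that the gain in log-likelihood is at
least the relative entropy of the updated state to the prior. A
qutrit--qubit example disproves the conjectured extension of monotonicity to
the Kubo--Mori update for arbitrary channels.
\end{abstract}

\maketitle

Maximum-likelihood tomography and Bayesian retrodiction both turn
measurement data into a quantum state. The former ranks candidate states by
the probability they assign to the data~\cite{Hradil}. The latter revises a
prior, with the Petz recovery map~\cite{Petz} commonly standing in for Bayes'
rule~\cite{Leifer}. It is natural to ask whether such a revision always
produces a better-ranked state.

Classically it does. Jacobs~\cite{Jacobs} proved this for Jeffrey's rule by a
spectral-radius argument, using inequalities of the type studied by Friedland
and Karlin~\cite{FK}. Pinz\'on and Palamidessi~\cite{Pinzon} gave a shorter
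proof by treating the rule as a step of expectation maximization
(EM)~\cite{DLR}. For this classical iteration, Cover~\cite{Cover} bounded the
gain from below by the relative entropy between consecutive iterates. The
quantum situation is more delicate: the widely used $R\rho R$ iteration, which
is modeled on EM, can lower the likelihood~\cite{Rehacek}.

Murk, Tan, M\"uller, and \v{S}afr\'anek~\cite{Murk} recently established
monotonicity for the Petz map of a measurement channel, and deduced a
convergence theorem for its iteration. Sidajaya \emph{et
al.}~\cite{Sidajaya} took both theorems as the starting point for a study of
when the iteration fails to reconstruct the state. The only earlier proof of
monotonicity known to us is that of Ref.~\cite{Murk}, which extends Jacobs'
argument through six lemmas. It estimates the spectral radius of an auxiliary
matrix from below by a Rayleigh quotient and from above by a
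Perron--Frobenius-type bound, and reaches the equality condition through two
$\epsilon$--$\delta$ estimates.

In this paper, we replace that argument by two displayed inequalities,
Eqs.~\eqref{eq:key} and~\eqref{eq:chain}. They require only
$\sqrt{xy}\leqslant(x+y)/2$, $\ln x\leqslant x-1$, and the nonnegativity of a
squared norm, and the equality condition can be read off from them. We then
recover the convergence theorem. Two further results, which these proofs do
not use, describe the reach of monotonicity: Cover's bound holds for every
measurement channel, whereas the extension of monotonicity to arbitrary
channels conjectured in Ref.~\cite{Murk} is false. Complete proofs are given
in the Supplementary Material (SM) below.

\paragraph*{Mathematical preliminaries.}
Let $\{\Pi_i\}$ be a finite POVM on $\mathbb{C}^d$, and let $p_i\geqslant0$,
$\sum_ip_i=1$, be the measured frequencies. Outcomes with $p_i=0$ enter
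neither the likelihood nor the update, so the indices $i,j$ run over the
\emph{observed} outcomes, those with $p_i>0$, unless stated otherwise. The
log-likelihood of a state $\sigma$ is
\begin{equation}
  \LL(\sigma)=\sum\nolimits_i p_i\ln q_i,
  \qquad q_i=\Tr[\Pi_i\sigma].
\end{equation}
We call $\sigma$ \emph{admissible} if $\LL(\sigma)>-\infty$, that is, if
$q_i>0$ for every observed outcome. This includes the standing assumption of
Ref.~\cite{Murk}, where all outcomes have positive predicted probability.

For an admissible prior, the Petz map of the measurement channel sends the
data to
\begin{equation}\label{eq:update}
  \sigma_+=\sqrt{\sigma}\,R(\sigma)\sqrt{\sigma},
  \qquad R(\sigma)=\sum\nolimits_i\frac{p_i}{q_i}\,\Pi_i ;
\end{equation}
see the End Matter. This is a state, since it is positive semidefinite with
trace $\sum_ip_i=1$. We write $q_i'=\Tr[\Pi_i\sigma_+]$, and
$\|\cdot\|$ denotes the Hilbert--Schmidt norm.

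\paragraph*{Monotonicity.}
The main result is Theorem~4 of Ref.~\cite{Murk}.

\begin{theorem}[Petz monotonicity]\label{thm:mono}
Let $\sigma$ be an admissible state of any rank. Then
\begin{equation}
  \LL(\sigma_+)\geqslant\LL(\sigma),
\end{equation}
with equality if and only if $\sigma_+=\sigma$.
\end{theorem}

The idea of the proof is to work halfway between the old and the new state.
Let $A=\sum_ip_i\Pi_i/\sqrt{q_iq_i'}$, whose coefficients are the geometric
means of those of $R(\sigma)$ and $R(\sigma_+)$. With this choice,
$\Tr[A\sqrt\sigma A\sqrt\sigma]$ is the overlap of a probability distribution
on pairs of outcomes with its own transpose, and is therefore at most one.
Completing a square then bounds the gain from below by
$\|\sigma^{1/4}(A-\id)\sigma^{1/4}\|^2$.

The same operator gives a quantitative statement in terms of the relative
entropy $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$.

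\begin{theorem}[Guaranteed increase]\label{thm:gain}
For every admissible state $\sigma$,
\begin{equation}\label{eq:gain}
  \LL(\sigma_+)-\LL(\sigma)\geqslant D(\sigma_+\|\sigma).
\end{equation}
\end{theorem}

This is Cover's inequality~\cite{Cover} without any commutativity assumption.
It is attained when the $\Pi_i$ are orthogonal projectors commuting with
$\sigma$, since both sides then equal $\sum_ip_i\ln(p_i/q_i)$. Unlike that of
Theorem~\ref{thm:mono}, its proof relies on standard matrix inequalities,
which we state in the SM.

For an arbitrary channel $\E$ and an evidence state $X$, Ref.~\cite{Murk}
introduces the likelihood $\LL_X(\sigma)=\Tr[X\ln\E(\sigma)]$ and the
Kubo--Mori (KM) update
\begin{equation}\label{eq:KM}
  \sigma_+^{\mathrm{KM}}
  =\sqrt\sigma\,\E^\dagger\big[\Omega_Y^{-1}(X)\big]\sqrt\sigma,
  \qquad Y=\E(\sigma)>0,
\end{equation}
where $\Omega_Y(Z)=\int_0^1Y^tZY^{1-t}\,dt$. Conjecture~3 of that work
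asserts that this update never lowers $\LL_X$. The conjecture fails already
for a partial trace.

\begin{theorem}[Monotonicity violation]\label{thm:counter}
Let $\E$ trace out the qubit of $\mathbb{C}^3\otimes\mathbb{C}^2$. There are
a full-rank state $\sigma$ with $\E(\sigma)=\id/3$ and full-rank evidence
states $X_\epsilon$, $0<\epsilon<1$, such that
$\LL_{X_\epsilon}(\sigma)=-\ln3$, while
$\LL_{X_\epsilon}(\sigma_+^{\mathrm{KM}})\to-\infty$ as $\epsilon\to0$.
\end{theorem}

Here the evidence commutes with the prediction, and the KM update equals the
Petz update. Commutation of $X$ with $Y$ alone is thus not enough for
monotonicity.

\paragraph*{Petz recovery as a tomography method.}
Returning to measurement channels, consider the iteration
$\sigma_{k+1}=(\sigma_k)_+$. The equality condition in Theorem~\ref{thm:mono}
determines its limiting behavior.

\begin{theorem}[Convergence]\label{thm:conv}
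Let $\sigma_0$ be admissible. Every accumulation point of $(\sigma_k)$ is a
fixed point of the update. Moreover, $\det\sigma_k\to0$ or every accumulation
point maximizes $\LL$. The first alternative is excluded if all states $\rho$
with $\LL(\rho)\geqslant\LL(\sigma_0)$ are invertible. If the observed effects
$\Pi_i$ are tomographically complete, then $\LL$ has a unique maximizer
$\hat\sigma_{\mathrm{MLE}}$, and the second alternative reads
$\sigma_k\to\hat\sigma_{\mathrm{MLE}}$.
\end{theorem}

For a tomographically complete POVM with all frequencies positive, this gives
Theorem~6 of Ref.~\cite{Murk}. The first alternative cannot be dropped, as the
iteration may approach a singular state that is not a
maximizer~\cite{Murk,Sidajaya}.

\paragraph*{Discussion and conclusions.}
It is instructive to see why the classical EM proof does not suffice.
Jensen's inequality bounds the gain from below by $\Tr[\sigma_+\ln R(\sigma)]$.
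In the commuting case this equals $D(\sigma_+\|\sigma)$, but in general it can
be negative. For example, a pure state satisfies $\sigma_+=\sigma$, and then
$\Tr[\sigma\ln R(\sigma)]<0$ unless its state vector is an eigenvector of
$R(\sigma)$. Our argument uses instead that the numbers
$\Tr[\Pi_i\sqrt\sigma\,\Pi_j\sqrt\sigma]$ are symmetric, nonnegative, and the
inner products of the vectors $\sigma^{1/4}\Pi_i\sigma^{1/4}$.

These numbers form, up to normalization, the Gram matrix introduced in
Ref.~\cite{Murk}. The symmetrization in Eq.~\eqref{eq:key} is the device
behind the Schur test~\cite{Schur}, which Lee and Seung~\cite{LeeSeung} also
used for multiplicative updates. What we add is the choice of $A$, which makes
both the spectral radius and the $\epsilon$--$\delta$ estimates unnecessary.
Together with Theorem~\ref{thm:counter}, this leaves open which channels
other than measurements have a monotone KM update.

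\section*{End Matter}

\paragraph*{Petz update and log-likelihood gradient.}
For completeness, we recall from Ref.~\cite{Murk} how Eq.~\eqref{eq:update}
arises. With sums over all outcomes, the measurement channel and its adjoint
are
\begin{equation}
\begin{split}
  \E_{\mathrm{qc}}(\sigma)&=\sum\nolimits_i\Tr[\Pi_i\sigma]\,\kb{i}{i},\\
  \E_{\mathrm{qc}}^\dagger(Z)&=\sum\nolimits_i\langle i|Z|i\rangle\,\Pi_i .
\end{split}
\end{equation}
The evidence $X=\sum_ip_i\kb{i}{i}$ and the prediction
$Y=\E_{\mathrm{qc}}(\sigma)$ are diagonal. Taking inverses on the support of
$Y$, we get $\E_{\mathrm{qc}}^\dagger(Y^{-1/2}XY^{-1/2})=R(\sigma)$.
Conjugation by $\sqrt\sigma$ turns the left-hand side into the Petz map and
the right-hand side into $\sigma_+$.

The derivative of $\LL$ at $\sigma$ in a Hermitian direction $\Delta$ is
$\Tr[R(\sigma)\Delta]$. For invertible $\sigma$ this equals
$\Tr[\sigma^{-1/2}\sigma_+\sigma^{-1/2}\Delta]$, which identifies $\sigma_+$
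as the gradient of $\LL$ in the inverse-square-root metric.

\paragraph*{Several measurements.}
POVMs $\{\Pi_i^{(a)}\}$ with frequencies $p_i^{(a)}$ and weights $w_a>0$,
$\sum_aw_a=1$, combine into the POVM $\{w_a\Pi_i^{(a)}\}$ with frequencies
$w_ap_i^{(a)}$~\cite{Murk}. Its update is the weighted average of the
individual updates, and its log-likelihood is the weighted average of the
individual ones plus a constant. Theorems~\ref{thm:mono}, \ref{thm:gain},
and~\ref{thm:conv} therefore apply to weighted data as well.

\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:mono}}

The numbers $M_{ij}=\Tr[\Pi_i\sqrt\sigma\,\Pi_j\sqrt\sigma]$ are symmetric by
cyclicity, and nonnegative as traces of products of two positive semidefinite
matrices. By Eq.~\eqref{eq:update}, $q_i'=\sum_jM_{ij}p_j/q_j$. This is
positive, because $q_i>0$ implies
$M_{ii}=\|\sigma^{1/4}\Pi_i\sigma^{1/4}\|^2>0$. Set
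\begin{equation}
  P_{ij}=\frac{p_i}{q_i'}\,M_{ij}\,\frac{p_j}{q_j},
  \qquad
  A=\sum_i\frac{p_i}{\sqrt{q_iq_i'}}\,\Pi_i .
\end{equation}
Since $\sum_jP_{ij}=p_i$, the $P_{ij}$ sum to one, and hence
\begin{equation}\label{eq:key}
\begin{split}
  \Tr[A\sqrt\sigma A\sqrt\sigma]
  &=\sum_{i,j}\sqrt{P_{ij}P_{ji}}\\
  &\leqslant\sum_{i,j}\frac{P_{ij}+P_{ji}}{2}=1 .
\end{split}
\end{equation}
Apply $-\ln x\geqslant1-x$ at $x=\sqrt{q_i/q_i'}$, and then
Eq.~\eqref{eq:key}:
\begin{equation}\label{eq:chain}
\begin{split}
  \LL(\sigma_+)-\LL(\sigma)
  &=-2\sum\nolimits_ip_i\ln\sqrt{q_i/q_i'}\\
  &\geqslant2-2\Tr[\sigma A]\\
  &\geqslant1-2\Tr[\sigma A]+\Tr[A\sqrt\sigma A\sqrt\sigma]\\
  &=\big\|\sigma^{1/4}(A-\id)\sigma^{1/4}\big\|^2\geqslant0 .
\end{split}
\end{equation}
If $\LL(\sigma_+)=\LL(\sigma)$, all three inequalities in
Eq.~\eqref{eq:chain} are equalities. The first forces $q_i'=q_i$ for each
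observed $i$, so $A=R(\sigma)$. The last then gives
$\sigma_+-\sigma=\sqrt\sigma(A-\id)\sqrt\sigma=0$. The converse is
immediate.\qed

\subsection*{Proof of Theorem~\ref{thm:conv}}

We use the standard accumulation-point argument for ascent
algorithms~\cite{Zangwill}. The set of states
$K=\{\rho:\LL(\rho)\geqslant\LL(\sigma_0)\}$ is compact, because
$e^{\LL(\rho)}=\prod_i(\Tr[\Pi_i\rho])^{p_i}$ is continuous. Its elements are
admissible, so $\LL$ and $\rho\mapsto\rho_+$ are continuous on $K$. By
Theorem~\ref{thm:mono}, the iterates stay in $K$ and $\LL(\sigma_k)$ increases
to a limit $\ell$. If $\sigma_{k_n}\to\omega$, then
$\sigma_{k_n+1}\to\omega_+$. Thus $\LL(\omega_+)=\ell=\LL(\omega)$, and
Theorem~\ref{thm:mono} gives $\omega_+=\omega$.

Suppose that $\det\sigma_k\not\to0$. Then some accumulation point $\omega$ is
invertible, and $\omega_+=\omega$ implies $R(\omega)=\id$. For every
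admissible $\rho$, the inequality $\ln x\leqslant x-1$ yields
\begin{equation}
  \LL(\rho)-\LL(\omega)\leqslant\Tr[R(\omega)\rho]-1=0 .
\end{equation}
Hence $\ell=\max\LL$, and every accumulation point is a maximizer. If $K$
contains only invertible states, the determinant has a positive minimum on
$K$, so this case applies.

Finally, $\LL$ attains its maximum on $K$. Two maximizers assign the same
probabilities to the observed outcomes, since otherwise their midpoint would
have a larger likelihood by strict concavity of the logarithm. Under
tomographic completeness they coincide. A sequence in $K$ whose only
accumulation point is $\hat\sigma_{\mathrm{MLE}}$ converges to it.\qed

\subsection*{Proof of Theorem~\ref{thm:gain}}

We use three standard facts.

(i) For positive semidefinite matrices $B_n$ and $C_n$,
\begin{equation}
  D\Big(\sum\nolimits_nB_n\Big\|\sum\nolimits_nC_n\Big)
  \leqslant\sum\nolimits_nD(B_n\|C_n),
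\end{equation}
where $D(0\|C)=0$. This is joint convexity combined with
homogeneity~\cite{Lindblad,Ruskai}.

(ii) For a state $\rho$ and Hermitian $H$, the Gibbs variational principle
gives $\Tr[\rho(H-\ln\rho)]\leqslant\ln\Tr e^H$~\cite{Ruskai}.

(iii) For Hermitian $H$ and $G$, a form of the Golden--Thompson inequality
gives $\Tr e^{2H+2G}\leqslant\Tr[(e^He^G)^2]$~\cite{HiaiPetz}.

Our use of (ii) and (iii) follows the known variational formula for the
log-Euclidean R\'enyi divergence and its comparison with the sandwiched
one~\cite{Mosonyi}, here at order two.

Keep $A$ as above. For $\epsilon>0$, put
\begin{equation}
  \omega_i=\frac{\sqrt\sigma\,\Pi_i\sqrt\sigma}{q_i},
  \qquad
  \tau=\sqrt\sigma(A+\epsilon\id)\sqrt\sigma .
\end{equation}
The $\omega_i$ are states, and
\begin{equation}
  \sigma_+=\sum_ip_i\omega_i,
  \qquad
  \tau=\sum_ip_i\sqrt{q_i/q_i'}\;\omega_i+\epsilon\sigma .
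\end{equation}
We regard these operators as acting on the support of $\sigma$, where
$\sigma$ and $\tau$ are invertible. Applying (i) term by term, with
$\epsilon\sigma$ paired with zero, gives
\begin{equation}\label{eq:half}
  2D(\sigma_+\|\tau)\leqslant\sum\nolimits_ip_i\ln(q_i'/q_i)
  =\LL(\sigma_+)-\LL(\sigma).
\end{equation}
Next apply (ii) with $H=2\ln\tau-\ln\sigma$, and (iii) with $H=\ln\tau$ and
$G=-\tfrac12\ln\sigma$:
\begin{equation}
\begin{split}
  &D(\sigma_+\|\sigma)-2D(\sigma_+\|\tau)\\
  &\quad=\Tr[\sigma_+(2\ln\tau-\ln\sigma-\ln\sigma_+)]\\
  &\quad\leqslant\ln\Tr e^{2\ln\tau-\ln\sigma}
   \leqslant\ln\Tr[(\tau\sigma^{-1/2})^2]\\
  &\quad=\ln\Tr[(A+\epsilon\id)\sqrt\sigma(A+\epsilon\id)\sqrt\sigma]\\
  &\quad\leqslant\ln\big(1+2\epsilon\Tr[\sigma A]+\epsilon^2\big).
\end{split}
\end{equation}
The last step is Eq.~\eqref{eq:key}. Adding Eq.~\eqref{eq:half} and letting
$\epsilon\to0$ proves Eq.~\eqref{eq:gain}.\qed

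\subsection*{Proof of Theorem~\ref{thm:counter}}

In this subsection $j,k\in\{1,2,3\}$ label a basis of the qutrit. Let
$\theta_j=(2j-1)\pi/12$ and $S_j=\diag(\cos\theta_j,\sin\theta_j)>0$. With
$|g\rangle=(1,1,1)^T/\sqrt3$, take
\begin{equation}
\begin{split}
  \sigma&=\frac13\sum\nolimits_j\kb{j}{j}\otimes S_j^2,\\
  X_\epsilon&=(1-\epsilon)\kb{g}{g}+\epsilon\,\id/3 .
\end{split}
\end{equation}
Both states have full rank. Since $\Tr S_j^2=1$, we have $Y=\id/3$, so
$\LL_{X_\epsilon}(\sigma)=-\ln3$ and
$\Omega_Y^{-1}(X_\epsilon)=3X_\epsilon$. Using $\E^\dagger(Z)=Z\otimes\id$ in
Eq.~\eqref{eq:KM} gives
\begin{equation}
  \sigma_+^{\mathrm{KM}}
  =\sum\nolimits_{j,k}(X_\epsilon)_{jk}\,\kb{j}{k}\otimes S_jS_k .
\end{equation}
The updated prediction is therefore
\begin{equation}
  Y_+=\E(\sigma_+^{\mathrm{KM}})=\frac{(1-\epsilon)C+\epsilon\id}{3},
\end{equation}
where $C_{jk}=\Tr[S_jS_k]$ is the Gram matrix of the three unit vectors
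$u_j=(\cos\theta_j,\sin\theta_j)$ in the plane. In particular,
$0<Y_+\leqslant\id$.

As $u_1+u_3=\sqrt3\,u_2$, the unit vector
$|c\rangle=(1,-\sqrt3,1)^T/\sqrt5$ lies in the kernel of $C$. It is thus an
eigenvector of $Y_+$ with eigenvalue $\epsilon/3$, and
$\ln Y_+\leqslant\ln(\epsilon/3)\kb{c}{c}$. Since
$|\langle c|g\rangle|^2=(2-\sqrt3)^2/15$, we conclude that
\begin{equation}
  \LL_{X_\epsilon}(\sigma_+^{\mathrm{KM}})
  \leqslant(1-\epsilon)\,\frac{(2-\sqrt3)^2}{15}\,\ln\frac{\epsilon}{3},
\end{equation}
which tends to $-\infty$ as $\epsilon\to0$.\qed

The prefactor is small, so this bound exhibits a violation only for evidence
extremely close to a pure state. The input dimension six also lies outside
the range tested numerically in Ref.~\cite{Murk}.

\end{document}
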